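# How Many Projections Remove the Zero Gradient? Dimension-Free Feasibility Layers for Action-Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-constrained reinforcement learning (RL) often enforces convex constraints with a projection layer, which can block the policy gradient. We determine how far a layer built from several projections can avoid this problem. We consider closed convex subsets of the unit ball that contain the origin, and allow outputs within distance $\delta$ of the set. A layer has condition number $\kappa$ if it is 1-Lipschitz, its internal signals are $\kappa$-stable, and its output can be moved to any feasible action by an input change at most $\kappa$ times as large.

With $K$ projections, we construct a layer with $\kappa=O(\sqrt K\max\{K,\delta^{-2/K}\})$, regardless of the dimension and shape of the set. Conversely, in dimension at least $2K+1$, a layer that handles all such sets and accesses them only through $K$ projections has $\kappa=\Omega(K^{-1/3}\delta^{-1/(3K+3)})$. Thus $\Theta(\log(1/\delta)/\log\log(1/\delta))$ projections are necessary and sufficient for polylogarithmic conditioning in high dimension.

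Given an inscribed ball, our layer can be made exactly feasible. In smooth finite-state problems, backpropagation through it, with per-state parameters and a small random dither, makes the expected largest state-wise Frank-Wolfe gap small in polynomially many steps.

## 1 Introduction

Resource allocation and robot control require policies whose actions lie in a state-dependent convex set throughout training. A standard solution appends a Euclidean projection to the policy network and differentiates through it (Pham et al., 2018; Dalal et al., 2018). Lin et al. (2021) identified the resulting *zero-gradient issue*: outside the feasible set, the projection ignores some or all changes in its input. They attributed the issue to the coupling of the policy gradient with the layer, and replaced the policy gradient by regression onto state-wise Frank-Wolfe targets. This leaves a basic question open. *Must end-to-end training be abandoned, or can a better layer be built from the same projection solver?*

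A nonzero Jacobian is not enough. Suppose that a scalar action must be nonnegative, up to a tolerance $\delta$, and that larger actions are better. The projection $\max(z_1,0)$ is flat for $z_1<0$. Adding a triangle wave of amplitude $\delta$ in a second input $z_2$ gives a nonzero gradient almost everywhere. However, gradient ascent now climbs to a crest of the wave and stays there. What is needed is *openness*: from every input, the output should be movable toward every feasible action at a proportional cost.

In this example there is a simple repair. Let the amplitude of the wave shrink as the violation of $z_1$ grows. At a crest, the action then improves when the violation decreases, so the gradient passes back to $z_1$. Our *relay layer* makes this mechanism work for all convex sets:

- It takes a sequence of bounded steps at geometrically decreasing scales, with a projection between consecutive steps.
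- The distance removed by each projection shortens the next step. When a fine step is exhausted, a coarser step therefore still has a feasible ascent direction.

**Our Contributions.** The first two results concern sets normalized to lie in the unit ball and contain the origin, with outputs allowed within distance $\delta$.

- We construct a layer with $K$ projections and condition number $O(\sqrt K\max\{K,\delta^{-2/K}\})$. With $K=O(\log(1/\delta)/\log\log(1/\delta))$, the condition number is $O(\log^{3/2}(1/\delta))$. It does not depend on the dimension, the aspect ratio, or the number of constraints.
- We prove a lower bound for all internally stable layers that access the set only through $K$ projections, in dimension at least $2K+1$. The order $1/K$ of the exponent is optimal, and so is the above number of projections, up to a constant factor. In this model, zero tolerance is impossible with a finite condition number.
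- For smooth finite-state MDPs whose action sets have known inscribed balls, we obtain exactly feasible policies. If the actor's Jacobian has full row rank, the ascent slope of the return controls every state-wise Frank-Wolfe gap above a chosen accuracy. For per-state parameters, dithered gradient ascent on the unmodified return reaches that accuracy, in expectation, in polynomially many steps.

The results are theoretical, and the constants are not optimized.

## 2 Preliminaries

We consider a discounted Markov decision process (MDP) with a finite state space $\mathcal S$, compact convex action sets $\mathcal C(s)\subset\mathbb R^N$, rewards $R(s,a)\in[0,1]$, transitions $P(s'|s,a)$, and discount factor $\gamma$. A feasible deterministic policy $\pi$ has value functions $V(s;\pi)$ and $Q(s,a;\pi)$. The objective is $J(\pi)=\mathbb E_{s\sim\mu}V(s;\pi)$, where $\mu_{\min}:=\min_s\mu(s)>0$.

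**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbb B$ is the closed unit ball. For a compact convex set $C$, we write $\Pi_C$ for the projection and $h_C(p)=\max_{c\in C}\langle p,c\rangle$ for the support function. The class $\mathfrak C_N$ consists of all closed convex $C\subset\mathbb R^N$ with $0\in C\subset\mathbb B$.

### 2.1 Policy Gradient and the Frank-Wolfe Gap

Let $d^\pi_\mu$ be the normalized discounted state visitation distribution. For continuously differentiable $R$ and $P$, the deterministic policy gradient formula (Silver et al., 2014) gives

$$\nabla_{\pi(s)}J(\pi)=\frac{d_\mu^\pi(s)}{1-\gamma}\nabla_aQ(s,\pi(s);\pi),\qquad \frac{d_\mu^\pi(s)}{1-\gamma}\ge\mu(s).\tag{1}$$

Following Lin et al. (2021), we measure stationarity by the state-wise Frank-Wolfe gap

$$g(s;\pi)=\max_{c\in\mathcal C(s)}\langle\nabla_aQ(s,\pi(s);\pi),\,c-\pi(s)\rangle .$$

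### 2.2 Feasibility Layers

**Definition 1.** A *$K$-projection layer* consists of maps $F_1,\dots,F_{K+1}$ that do not depend on $C$. On input $z\in\mathbb R^n$, its *run* on $C$ computes

$$q_k=F_k(z,b_1,\dots,b_{k-1}),\qquad b_k=\Pi_C(q_k)\qquad(1\le k\le K),$$

and outputs $\phi_C(z)=F_{K+1}(z,b_1,\dots,b_K)$. We call $q_k$ the *query* and $b_k$ the *answer* of gate $k$. The maps and the input dimension $n$ are arbitrary.

**Definition 2.** Let $\kappa\ge1$. The layer is *$(\delta,\kappa)$-conditioned* if the following hold for every $C\in\mathfrak C_N$ and every $z$.

- **(P1) Feasibility.** $\operatorname{dist}(\phi_C(z),C)\le\delta$.
- **(P2) Openness.** For every $c\in C$, there is $z'$ with $\phi_C(z')=c$ and $\|z'-z\|\le\kappa\|c-\phi_C(z)\|$.
- **(P3) Stability.** The map $\phi_C$ is 1-Lipschitz. If the input is changed to $z'$ and each gate $k$ adds an error $\zeta_k$ to its answer, then every query changes by at most $\kappa(\|z'-z\|+\max_k\|\zeta_k\|)$.

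Property (P2) excludes vanishing slopes. When $\phi_C(z)\in C$, any rate of improvement available along a feasible action direction is available in $z$, up to the factor $\kappa$. Property (P3) excludes exploding sensitivities, both at the output and inside the layer. A plain projection satisfies (P1) and (P3), but fails (P2) for every $\kappa$.

## 3 The Relay Layer

We first construct the layer for a normalized set, and then apply it to policy optimization.

### 3.1 Construction and Conditioning

Fix $K\ge1$ and $\delta\in(0,1]$, and set

$$\lambda=\tfrac14\min\{K^{-1/2},(\delta/8)^{1/K}\},\qquad r_k=4(2\lambda)^{k-1},\qquad r_*=r_{K+1}\le\delta/4 .$$

We also use three small quantities:

$$\omega=r_*\lambda^6,\qquad \tau=r_*\omega,\qquad \sigma=\lambda\tau\omega .$$

The layer has three components.

- **A nearly round image of a cube.** Fix $W\in\mathbb R^{N\times M}$, with $M=O(N/\lambda^4)$, such that
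$$\|W\|\le2,\qquad(1-\lambda^2/8)\mathbb B\subset Z:=W[-M^{-1/2},M^{-1/2}]^M\subset\mathbb B.\tag{2}$$
A scaled Gaussian matrix works (Lemma 1).
- **Folding.** Let $U_k=[-r_k/\sqrt M,r_k/\sqrt M]^M$ and $U=U_1\times\dots\times U_{K+1}$. The map $\operatorname{fold}:\mathbb R^{(K+1)M}\to U$ acts on each coordinate by the triangle wave of slope $\pm1$ that fixes the corresponding interval.
- **Softened projection.** Put $\bar t_k=r_*+k\tau$ and
$$f_k(t)=\min\{1,\max\{0,(t-\bar t_k)/\tau\}\},\qquad\chi_k(t)=\int_0^tf_k .$$
Gate $k$ moves a point at distance $t$ from $C$ toward its projection by the amount $\chi_k(t)$.

> **Algorithm 1: The relay map $\psi(u)$, for $u=(u_1,\dots,u_{K+1})$**
>
> 1. Set $x_0=0$, $\rho_1=r_1$, and $G_k=Wu_k/r_k$ for all $k$.
> 2. For $k=1,\dots,K$:
>    - Take a step: $y_k=x_{k-1}+\rho_kG_k$.
>    - Query the solver: $t_k=\|y_k-\Pi_Cy_k\|$ and $\nu_k=(y_k-\Pi_Cy_k)/t_k$, with $\nu_k=0$ if $t_k=0$.
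>    - Move back: $x_k=y_k-\chi_k(t_k)\nu_k$.
>    - Shorten the next step: $\rho_{k+1}=r_{k+1}-\lambda\chi_k(t_k)$.
> 3. Return $\psi(u)=y_{K+1}:=x_K+\rho_{K+1}G_{K+1}$.

The *relay layer* is $\phi_C(z)=\psi(\operatorname{fold}(z/(3\sqrt K)))$.

**Theorem 1.** *For all $N,K\ge1$ and $\delta\in(0,1]$, the relay layer is a $(\delta,\kappa)$-conditioned $K$-projection layer with*

$$\kappa\le2100\sqrt K\,\max\{K,(8/\delta)^{2/K}\}.$$

*In particular, let $K(\delta)$ be the least integer $K$ with $K^K\ge(8/\delta)^2$. Then $K(\delta)=O(\log(1/\delta)/\log\log(1/\delta))$ as $\delta\to0$. For $K=K(\delta)$, we have $\kappa\le2100K^{3/2}$, and the input dimension is $O(NK^3)$.*

**Proof sketch.** Backpropagate a linear objective that can be improved inside $C$, and examine its Frank-Wolfe gap over $Z$ at each step. If some gap is large, that step gives an ascent direction. Otherwise, the possibility of improvement passes to coarser steps until it meets a gate that blocks it.

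At that gate, the shortening rule gives the gradient an inward component of order $\lambda$. The step entering the gate points outward or tangentially, since it caused the violation. As $Z$ is nearly round, this step can be tilted inward, with a gain of order $\lambda^2$. Appendix A contains the full proof.

### 3.2 End-to-End Policy Gradient With Zero Violation

**Regularity Assumptions:**

**(A1)** The functions $R(s,\cdot)$ and $P(s'|s,\cdot)$ have Lipschitz gradients on $\mathcal C(s)$.

**(A2)** Points $o_s$ and radii $0<\varrho\le D$ are known such that $o_s+\varrho\mathbb B\subset\mathcal C(s)\subset o_s+D\mathbb B$.

Equality constraints are handled by working in the affine hull. By (A1) and the identity $V^\pi=(I-\gamma P^\pi)^{-1}R^\pi$, there are constants $\Lambda,L>0$ such that $\|\nabla_aQ\|\le\Lambda$ and both $\nabla J$ and $g(s;\cdot)$ are $L$-Lipschitz in the action table.

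Given $\varepsilon\in(0,D\Lambda]$, set

$$\varsigma=\frac{\varepsilon}{6D\Lambda},\qquad\delta=\frac{\varsigma\varrho}{D},\qquad K=K(\delta).$$

Let $\psi_s$ be the relay map for the tightened set $C_s=(1-\varsigma)(\mathcal C(s)-o_s)/D$. For $u=(u_s)_{s\in\mathcal S}$, define

$$\pi_u(s)=o_s+D\psi_s(u_s).$$

Each projection onto $C_s$ costs one projection onto $\mathcal C(s)$.

**Proposition 1.** *Assume (A1) and (A2). Let an actor produce $z(\theta)=(z_s(\theta))_s$, and put $\pi^\theta=\pi_{\operatorname{fold}(z(\theta))}$. Then $\pi^\theta$ is feasible for every $\theta$.*

*Suppose also that $z$ is differentiable at $\theta$, with a Jacobian of full row rank and smallest singular value at least $s_0>0$. Then every state with $g(s;\pi^\theta)\ge\varepsilon/2$ satisfies*

$$\limsup_{\theta'\to\theta}\frac{J(\pi^{\theta'})-J(\pi^\theta)}{\|\theta'-\theta\|}\ \ge\ \frac{s_0\,\mu(s)\,g(s;\pi^\theta)}{2016K}.$$

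For such an actor, a local maximum of the return is therefore approximately stationary at every state.

Since the layer is nonsmooth, the existence of an ascent direction does not by itself show that gradient ascent will find one. We prove this for per-state parameters, $\theta=z$. Write $F(u)=J(\pi_u)$ and consider

$$z^{i+1}=z^i+\eta\,\operatorname{fold}'(z^i)\odot\nabla F\big(\operatorname{fold}(z^i)+\sigma_1\zeta^i\big).\tag{3}$$

Here the $\zeta^i$ are independent and uniform in the unit ball, and

$$\sigma_1=\min\{\sigma/2,\ \mu_{\min}\varepsilon/(4\cdot10^4K^2D^2L)\}.$$

At a kink of a triangle wave, either one-sided derivative may be used. Thus (3) is ordinary backpropagation through a slightly dithered policy.

**Proposition 2.** *Assume (A1) and (A2). There is $\eta_0>0$, with $1/\eta_0$ bounded by a polynomial in $N,|\mathcal S|,L,D,\Lambda,\varrho^{-1},\varepsilon^{-1},\mu_{\min}^{-1}$ and $(1-\gamma)^{-1}$, such that the following holds. For every initialization and every $0<\eta\le\eta_0$, all policies evaluated by (3) are feasible. If*

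$$\eta T\ge\frac{4\,(4034K)^2}{(1-\gamma)\mu_{\min}^2\varepsilon^2}$$

*and $i$ is uniform on $\{0,\dots,T-1\}$, then $\hat\pi=\pi_{\operatorname{fold}(z^i)}$ satisfies $\mathbb E\max_sg(s;\hat\pi)\le\varepsilon$. If every $Q(s,\cdot;\pi)$ is concave, then also*

$$\mathbb E\max_s\,[V^*(s)-V(s;\hat\pi)]\le\varepsilon/(1-\gamma).$$

Both propositions are proved in Appendix B.

**Remark 1.** Concavity holds when rewards are concave and transitions are affine in the action. This includes ordinary finite MDPs, with $\mathcal C(s)$ a probability simplex.

**Remark 2.** The geometry of the constraints enters the total learning time $\eta T$ only through $K$. The step size, however, must resolve the finest scale of the layer. Our bound on the iteration count $T$ is therefore polynomial, rather than polylogarithmic, in $N$ and $D/\varrho$.

## 4 A Lower Bound on the Number of Projections

The next result shows that the number of scales in the relay layer is essentially forced.

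**Theorem 2.** *Let $K\ge1$, $N\ge2K+1$ and $\delta\ge0$. Every $(\delta,\kappa)$-conditioned $K$-projection layer, of any input dimension, satisfies*

$$\delta>\big(2048\,(K+1)\,\kappa^3\big)^{-(K+1)}.$$

*In particular, $\delta>0$ and $\kappa>\frac1{13}(K+1)^{-1/3}\delta^{-1/(3K+3)}$.*

**Proof sketch.** We build a polytope with a distinguished vertex that more and more gates fail to see. By openness, the output can be moved toward this vertex. By feasibility, some answer must then put weight on it.

We split the vertex into two vertices along a fresh direction. By stability, at least one additional gate prefers the rest of the polytope to the outer vertex, with a margin smaller by only a factor $\operatorname{poly}(K,\kappa)$. After $K$ rounds no gate sees the distinguished vertex, which is a contradiction. Appendix C contains the full proof.

For fixed $K$ and $\delta\to0$, Theorems 1 and 2 show that the best condition number is $\delta^{-\Theta(1/K)}$. If $\kappa$ is bounded by a fixed power of $\log(1/\delta)$, Theorem 2 gives $K=\Omega(\log(1/\delta)/\log\log(1/\delta))$, which matches $K(\delta)$.

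**Remark 3.** The bound also applies to exactly feasible layers that are given an inscribed ball. Let $0<\delta\le1$. Suppose a layer is stable and has outputs in $C'$ for all convex bodies $(\delta/2)\mathbb B\subset C'\subset\mathbb B$. Suppose also that it satisfies (P2) for targets in $(1-\delta/2)C'$. Then Theorem 2 holds with $2\kappa$ in place of $\kappa$ (Appendix C).

**Remark 4.** Theorem 2 concerns layers. It does not restrict methods that change the objective or the update rule, such as that of Lin et al. (2021). It quantifies the solver calls that such methods can avoid.

## 5 Related Work

Earlier work addresses saturated constraints in two ways.

The first keeps the projection and changes the training procedure. The rank deficiency of projection layers is discussed by Gros et al. (2020) and Lin et al. (2021), and is analyzed as action aliasing by Markgraf et al. (2026). Remedies include violation penalties (Bhatia et al., 2019) and Frank-Wolfe regression targets (Lin et al., 2021). In nonsmooth optimization, Galvan et al. (2021) add the distance to the set to the objective evaluated at the projection. The relay layer also uses this distance, but places it in the forward map and leaves the objective unchanged.

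The second changes the layer. Examples are gauge maps (Tabas and Zhang, 2022), ray-based layers (Tordesillas et al., 2023), and homeomorphic projection (Liang et al., 2024). A homeomorphism from a ball onto a convex body has distortion at least the body's diameter divided by twice its inradius, so it cannot be well conditioned on thin sets. The closest work in aim is the soft-radial projection of Schneider and Kuhn (2026). Its Jacobian is invertible almost everywhere, but they show that saturation prevents a global Polyak-Łojasiewicz inequality in general. Our bounds hold uniformly over all inputs.

Levin et al. (2024) prove that a smooth parameterization preserves local optimality for all objectives exactly when it is open. Property (P2) is a version, with tolerance, of the co-Lipschitz condition in the theory of Lipschitz quotients (Bates et al., 1999).

Our proofs use several established tools: Euclidean approximation by zonotopes (Figiel et al., 1977; Gordon, 1985), adversaries that introduce fresh orthogonal directions (Nemirovski and Yudin, 1983), ball smoothing (Flaxman et al., 2005), and the Moreau-envelope analysis of Davis and Drusvyatskiy (2019).

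## 6 Conclusion

For stable layers built from a projection solver, the zero-gradient issue is governed by the number of projections. At tolerance $\delta$ and in high dimension, polylogarithmic conditioning takes $\Theta(\log(1/\delta)/\log\log(1/\delta))$ of them, and this many suffice for every normalized convex set. We have not determined the exact constant in the exponent of the trade-off. It also remains open whether more projections allow a constant condition number, and whether Proposition 2 extends to shared parameters.

## A Proof of Theorem 1

Throughout this appendix, we use $\lambda\le1/4$ and $K\lambda^2\le1/16$.

### A.1 The Matrix $W$

The following fact is classical. We include the short argument.

**Lemma 1.** *A matrix satisfying (2) exists with $M=O(N/\lambda^4)$.*

**Proof.** Let $X\in\mathbb R^{N\times M}$ have independent standard Gaussian entries, and put $S(p)=\sqrt{\pi/2}\,\|X^\top p\|_1/M$. Then $\mathbb ES(p)=\|p\|$. Symmetrization and the contraction inequality give

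$$\mathbb E\sup_{\|p\|=1}|S(p)-1|\le4\sqrt{\pi/2}\sqrt{N/M}.$$

Also, $\mathbb E\|X\|\le\sqrt M+\sqrt N$. Take $M$ to be a large constant multiple of $N/\lambda^4$. By Markov's inequality and Gaussian concentration, with probability at least $1/2$ the supremum is at most $\lambda^2/16$ and $\|X\|\le1.5\sqrt M$.

Set $W=\sqrt{\pi/2}\,X/((1+\lambda^2/16)\sqrt M)$. Then $\|W\|\le2$ and $h_Z=S/(1+\lambda^2/16)$, which gives (2). ∎

### A.2 Feasibility and Stability

Let $U^+$ be the open $\sigma$-neighborhood of $U$. We have $\|G_k\|\le1$ on $U$ and $\|G_k\|\le4/3$ on $U^+$. From now on, $f_k$ and $\chi_k$ denote their values at $t_k$.

Wherever $\Pi_C$ is differentiable outside $C$, its Jacobian is symmetric, lies between $0$ and $I$, and annihilates the unit normal $\nu$. The Jacobian of $\nu$ is $(I-\Pi_C'-\nu\nu^\top)/t$. Hence, for fixed $G_{k+1}$, the transposed Jacobian of $y_k\mapsto y_{k+1}$ is $A_k-E_k$, where

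$$A_kv=v-f_k\langle v,\nu_k+\lambda G_{k+1}\rangle\nu_k,\qquad 0\preceq E_k\preceq\frac{\chi_k}{t_k}I,\qquad E_k\nu_k=0.\tag{4}$$

Here $E_k=0$ when $\chi_k=0$.

**Lemma 2.** *On $U^+$ the following hold.*

1. *For all $k$, $r_k/3\le\rho_k\le r_k$ and $\operatorname{dist}(x_{k-1},C)\le\bar t_k$. Moreover, $\operatorname{dist}(\psi(u),C)\le\delta$.*
2. *Every product of at most $K$ matrices of the form $A_k$ or $A_k-E_k$ has norm at most $1.06$.*
3. *Every $y_k$, including $\psi$, is $3\sqrt K$-Lipschitz in $u$.*
4. *Errors $\zeta_k$ in the answers change each query by at most $2K\max_k\|\zeta_k\|$.*

**Proof.** (1) The first two claims hold for $k=1$. If they hold for $k$, then $t_k\le\bar t_k+4r_k/3$, so $\chi_k\le4r_k/3$. Since $r_{k+1}=2\lambda r_k$, we get $\rho_{k+1}\in[r_{k+1}/3,r_{k+1}]$. Also,

$$\operatorname{dist}(x_k,C)=t_k-\chi_k\le\bar t_k+\tau/2\le\bar t_{k+1}.$$

Finally, $\operatorname{dist}(\psi(u),C)\le\bar t_{K+1}+4r_*/3\le3r_*\le\delta$.

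(2) Given $v$, put $v_1=(I-f_k\nu_k\nu_k^\top-E_k)v$ and $v_2=f_k\langle\nu_k,v\rangle$. Since $(1-f_k)^2+f_k^2\le1$ and $\chi_k\le t_k$, we have $\|v_1\|^2+v_2^2\le\|v\|^2$. By Cauchy-Schwarz,

$$\|(A_k-E_k)^\top v\|=\|v_1-\lambda v_2G_{k+1}\|\le\sqrt{1+16\lambda^2/9}\,\|v\|.$$

The same holds with $E_k=0$, and $(1+16\lambda^2/9)^{K/2}\le e^{1/18}<1.06$.

(3) The estimate in (2) holds for almost every $y_k\in\mathbb R^N$. It therefore bounds the global Lipschitz constant of the locally Lipschitz map $y_k\mapsto y_{k+1}$. A change $\Delta u_k$ contributes directly at most $2\|\Delta u_k\|$ to $y_k$. The total change is at most $2.12\sum_k\|\Delta u_k\|\le3\sqrt K\|\Delta u\|$.

(4) The maps $w\mapsto\chi_k(\|w\|)w/\|w\|$ and $w\mapsto\chi_k(\|w\|)$ are 1-Lipschitz. An error $\zeta_k$ therefore adds at most $\frac43\|\zeta_k\|$ to $y_{k+1}$. Propagating these errors as in (3) proves the claim. ∎

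For fixed $u_1,\dots,u_{k-1}$, the map $u_k\mapsto y_k$ is affine and surjective. By Rademacher's theorem and Fubini's theorem, for almost every $u\in U^+$ the projection is differentiable at all of $y_1,\dots,y_K$. At these points the ordinary chain rule applies.

### A.3 An Ascent Direction Valid on a Neighborhood

**Lemma 3.** *Let $u\in U$, $c\in C\setminus\{\psi(u)\}$ and $p\ne0$ satisfy*

$$m:=\frac{\langle p,c-\psi(u)\rangle}{\|c-\psi(u)\|}\ge\delta\|p\|.$$

*Then there is a unit vector $h$, with $u+th\in U$ for all small $t>0$, such that*

$$\langle p,\psi'(\tilde u)h\rangle\ge\lambda^2m/42\quad\text{for almost every }\tilde u\text{ with }\|\tilde u-u\|<\sigma.\tag{5}$$

*Consequently, $\langle p,\psi(u+th)-\psi(u)\rangle\ge t\lambda^2m/42$ for $0\le t<\sigma$.*

**Proof.** Normalize $\|p\|=1$, so that $r_*\le m\le1$. Untilded quantities are evaluated at $u$. Tilded quantities are evaluated at a point $\tilde u$ with $\|\tilde u-u\|<\sigma$ where the chain rule applies.

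Set $p_{K+1}=\tilde p_{K+1}=p$ and

$$p_k=A_kp_{k+1}=p_{k+1}-\beta_k\nu_k,\qquad\tilde p_k=(\tilde A_k-\tilde E_k)\tilde p_{k+1},$$

where $\beta_k=f_k\langle p_{k+1},\nu_k+\lambda G_{k+1}\rangle$. All these vectors have norm at most $1.06$. The gradient of $\langle p,\psi\rangle$ with respect to block $k$, at $\tilde u$, is $(\tilde\rho_k/r_k)W^\top\tilde p_k$.

It suffices to find an index $k$ and a point $G^\star\in Z$, both independent of $\tilde u$, such that

$$\langle\tilde p_k,G^\star-G_k\rangle\ge\lambda^2m/7.\tag{6}$$

Indeed, choose $u_k^\star\in U_k$ with $Wu_k^\star/r_k=G^\star$, and let $h$ be the unit vector along $u_k^\star-u_k$ in block $k$. Since $\|u_k^\star-u_k\|\le2r_k$ and $\tilde\rho_k\ge r_k/3$, inequality (6) gives (5). Integrating (5) along almost every line parallel to $h$, and using continuity, gives the last assertion.

Call gate $k$ *blocking* if $t_k>\bar t_k+\tau$ or $\beta_k<0$. Let $j$ be the largest blocking index, with $j=0$ if there is none.

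*Step 1: The two backward passes are close for $k>j$.* By Lemma 2, $\|\tilde y_k-y_k\|\le\sigma/\lambda=\tau\omega$. Hence $|\tilde f_k-f_k|\le\omega$. Also, $\|\tilde G_k-G_k\|\le2\sigma/r_*\le\omega$.

If $f_k$ or $\tilde f_k$ is positive, then $t_k,\tilde t_k\ge r_*$, and so $\|\tilde\nu_k-\nu_k\|\le2\tau\omega/r_*\le\omega$. In all cases, it follows that $\|\tilde A_k-A_k\|\le4\omega$.

At a nonblocking gate we have $\tilde\chi_k\le\tau$, so $\|\tilde E_k\|\le\tau/r_*=\omega$. Telescoping with Lemma 2(2) yields

$$\|\tilde p_k-p_k\|\le5.3K\omega\le\lambda^2m/48\qquad(k>j).\tag{7}$$

*Step 2: A large gap gives the direction.* Put $\Gamma_k=h_Z(p_k)-\langle p_k,G_k\rangle$. If $\Gamma_k\ge\lambda^2m$ for some $k>j$, let $G^\star$ maximize $\langle p_k,\cdot\rangle$ over $Z$. Then (7) implies (6). We may therefore assume that

$$\Gamma_k<\lambda^2m\qquad(j<k\le K+1).\tag{8}$$

*Step 3: The signal survives the nonblocking gates.* Let $m_k=m-2(K+1-k)\lambda^2m$, which is at least $7m/8$. We show by downward induction that, for $k>j$,

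$$c\ne y_k,\qquad\langle p_k,c-y_k\rangle\ge m_k\|c-y_k\|.\tag{9}$$

In particular, $\|p_k\|\ge m_k\ge7m/8$.

The case $k=K+1$ is the definition of $m$. Suppose (9) holds for $k+1$, where $k>j$. By (2) and (8),

$$\langle p_{k+1},G_{k+1}\rangle\ge(1-\lambda^2/8)m_{k+1}-\lambda^2m\ge m':=m_{k+1}-\tfrac98\lambda^2m .$$

Put $\ell=\|c-y_{k+1}\|+\rho_{k+1}\ge r_*/3$. Since $c-x_k=(c-y_{k+1})+\rho_{k+1}G_{k+1}$, we have $\|c-x_k\|\le\ell$ and $\langle p_{k+1},c-x_k\rangle\ge m'\ell$.

Now $\beta_k\ge0$ and $\langle\nu_k,c-x_k\rangle\le0$, so also $\langle p_k,c-x_k\rangle\ge m'\ell$. Using $\|y_k-x_k\|\le\tau/2$, we obtain

$$\langle p_k,c-y_k\rangle\ge m'\ell-0.53\tau\ge m_k(\ell+\tau/2).$$

The last inequality holds because $(m'-m_k)\ell\ge\frac7{24}\lambda^2r_*^2\ge2\tau$. The right side is positive and at least $m_k\|c-y_k\|$, which proves (9).

*Step 4: A blocking gate exists.* Suppose $j=0$. Then $t_1\le\bar t_1+\tau\le1/2$, so $\|G_1\|=\|y_1\|/4\le3/8$. This gives

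$$\Gamma_1\ge(1-\lambda^2/8-3/8)\|p_1\|\ge7m/16,$$

contradicting (8). Hence $j\ge1$.

*Step 5: Tilting the step that enters gate $j$.* Put $\bar p=\|p_{j+1}\|\ge7m/8$. By (2) and (8), $\langle p_{j+1},G_{j+1}\rangle\ge0.92\bar p$.

Let $X=\langle p_{j+1},\nu_j+\lambda G_{j+1}\rangle$. Since gate $j$ is blocking, $f_j>0$, and either $f_j=1$ or $X<0$. Therefore

$$\langle\nu_j,p_j\rangle=(1-f_j)X-\lambda\langle p_{j+1},G_{j+1}\rangle\le-0.92\lambda\bar p .$$

Because $\tilde E_j\tilde\nu_j=0$ and $\|\tilde E_j\|\le1$, we have $\|\tilde E_j\nu_j\|\le\omega$. Step 1 then gives

$$|\langle\nu_j,\tilde p_j-p_j\rangle|\le1.06(\lambda^2m/48+5\omega)\le0.02\lambda\bar p .$$

Together with (7), this shows that

$$\langle\nu_j,\tilde p_j\rangle\le-0.9\lambda\bar p,\qquad\|\tilde p_j\|\le1.1\bar p.\tag{10}$$

On the other hand, $t_j>\bar t_j\ge\operatorname{dist}(x_{j-1},C)$. Convexity of the distance function gives $\operatorname{dist}(x_{j-1},C)\ge t_j-\rho_j\langle\nu_j,G_j\rangle$. Hence $\langle\nu_j,G_j\rangle\ge0$. Define

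$$G^\star=(1-\lambda^2/4)\big(G_j-\tfrac\lambda2\nu_j\big).$$

Then $\|G^\star\|\le(1-\lambda^2/4)\sqrt{1+\lambda^2/4}\le1-\lambda^2/8$, so $G^\star\in Z$. By (10),

$$\langle\tilde p_j,G^\star-G_j\rangle\ge\big(\tfrac{63}{64}\cdot0.45-0.275\big)\lambda^2\bar p\ge\lambda^2\bar p/6\ge\lambda^2m/7 .$$

This is (6). ∎

### A.4 Completing the Proof

Lemma 2 gives (P1) and (P3), since folding is 1-Lipschitz.

For (P2), fix $u\in U$ and $c\in C$. Let $w$ minimize

$$\|\psi(w)-c\|+\frac{\lambda^2}{43}\|w-u\|$$

over the compact set $U$. Suppose $\psi(w)\ne c$. Apply Lemma 3 at $w$ with $p=(c-\psi(w))/\|c-\psi(w)\|$, so that $m=1$. Along the resulting direction, the first term decreases by at least $t\lambda^2/42-O(t^2)$, which contradicts minimality. Thus $\psi(w)=c$. Comparing with the value at $u$ gives $\|w-u\|\le43\lambda^{-2}\|\psi(u)-c\|$.

Every point of $\mathbb R^{(K+1)M}$ lies in a box that $\operatorname{fold}$ maps isometrically onto $U$. Lifting $w$ to this box and rescaling gives (P2) with

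$$\kappa=129\sqrt K/\lambda^2=2064\sqrt K\max\{K,(8/\delta)^{2/K}\}.$$

For $K=K(\delta)$, we have $\lambda^2=1/(16K)$, and the input dimension is $(K+1)M=O(NK^3)$. ∎

## B Proofs of Propositions 1 and 2

In this appendix, $K=K(\delta)$ and $\lambda^2=1/(16K)$. Let $\mathcal U=U^{\mathcal S}$.

**Proof of Proposition 1.** For $u_s\in U^+$, Lemma 2(1) and convexity give

$$\pi_u(s)\in o_s+(1-\varsigma)(\mathcal C(s)-o_s)+\varsigma\varrho\mathbb B\subset\mathcal C(s).$$

Now fix $u\in\mathcal U$ and a state with $g:=g(s;\pi_u)\ge\varepsilon/2$. Let $p=\nabla_aQ(s,\pi_u(s);\pi_u)$, let $c^\star$ attain the gap, and put $c=(1-\varsigma)(c^\star-o_s)/D\in C_s$. Then

$$D\langle p,c-\psi_s(u_s)\rangle\ge g-\varsigma D\Lambda\ge2g/3,\qquad\|c-\psi_s(u_s)\|\le2 .$$

Hence Lemma 3 applies, with $m\ge g/(3D)\ge\varsigma\Lambda\ge\delta\|p\|$. Let $h$ be its direction, placed in the block of state $s$. By (1),

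$$F(u+th)-F(u)\ge t\,\frac{\mu(s)g}{2016K}-O(t^2).\tag{11}$$

Take $u=\operatorname{fold}(z(\theta))$. Lift $h$ to a unit vector $\hat h$ with $\operatorname{fold}(z(\theta)+t\hat h)=u+th$ for small $t>0$. Choose $v$ with $z'(\theta)v=\hat h$ and $\|v\|\le1/s_0$. Since $F\circ\operatorname{fold}$ is Lipschitz, (11) holds along $\theta+tv$ up to an error $o(t)$. This proves the proposition. ∎

**Proof of Proposition 2.** Feasibility follows as above, since $\sigma_1<\sigma$. The function $F$ is $L_F$-Lipschitz on $(U^+)^{\mathcal S}$, with $L_F=3\sqrt KD\Lambda/(1-\gamma)$. Let $n$ be the dimension of $\mathcal U$, and define $\bar F(u)=\mathbb EF(u+\sigma_1\zeta)$. Then

$$\nabla\bar F(u)=\mathbb E\nabla F(u+\sigma_1\zeta)=\frac n{\sigma_1}\mathbb E[F(u+\sigma_1\zeta')\zeta'],$$

where $\zeta'$ is uniform on the unit sphere. Thus $\nabla\bar F$ is $\beta$-Lipschitz on $\mathcal U$, with $\beta=nL_F/\sigma_1+3\sqrt KDL$.

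*The smoothed gradient controls the gaps.* Let $w\in\mathcal U$ satisfy $g(s;\pi_w)\ge\varepsilon/2$, and let $h$ be the direction constructed above. Inequality (5) holds almost everywhere in the smoothing ball. Within that ball, $\nabla J$ changes by at most $3\sqrt KDL\sigma_1$. Therefore

$$\langle\nabla\bar F(w),h\rangle\ge\frac{\mu_{\min}g(s;\pi_w)}{2016K}-9KD^2L\sigma_1\ge\frac{\mu_{\min}(g(s;\pi_w)-\varepsilon/2)}{2016K}.\tag{12}$$

*The iteration.* Put $u^i=\operatorname{fold}(z^i)$ and $\xi^i=\nabla F(u^i+\sigma_1\zeta^i)$, which exists almost surely. The reflection symmetry of the triangle wave turns (3) into

$$u^{i+1}=\operatorname{fold}(u^i+\eta\xi^i).$$

Folding is 1-Lipschitz and fixes $\mathcal U$. This allows us to follow the envelope argument of Davis and Drusvyatskiy (2019). Define

$$\Phi(u)=\max_{w\in\mathcal U}\{\bar F(w)-\beta\|w-u\|^2\}\in[0,(1-\gamma)^{-1}]\qquad(u\in\mathcal U).$$

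Let $w^i$ be the maximizer at $u^i$, and put $X_i=2\beta\|w^i-u^i\|$. Optimality of $w^i$ gives $\langle\nabla\bar F(w^i),h\rangle\le X_i$ for every feasible unit direction $h$ at $w^i$. Together with smoothness, optimality also gives $\langle\nabla\bar F(u^i),w^i-u^i\rangle\ge\beta\|w^i-u^i\|^2$.

Since $\Phi(u^{i+1})\ge\bar F(w^i)-\beta\|w^i-u^i-\eta\xi^i\|^2$, we obtain

$$\mathbb E\Phi(u^{i+1})\ge\mathbb E\Phi(u^i)+\tfrac\eta2\mathbb EX_i^2-\beta\eta^2L_F^2 .$$

Set $x=\varepsilon\mu_{\min}/(4034K)$ and $\eta_0=x^2/(4\beta L_F^2)$. Summing over $i$ gives

$$\frac1T\sum_{i<T}\mathbb EX_i^2\le\frac2{(1-\gamma)\eta T}+2\beta\eta L_F^2\le x^2 .$$

The gaps at $w^i$ and $u^i$ differ by at most $3\sqrt KDL\|w^i-u^i\|\le X_i/2$. By (12),

$$\max_sg(s;\pi_{u^i})\le\varepsilon/2+2017KX_i/\mu_{\min}.$$

Taking expectations proves the gap bound. Under concavity, $Q(s,a;\pi)-V(s;\pi)\le g(s;\pi)$ for every feasible $a$. The performance difference lemma (Kakade and Langford, 2002) then gives the value bound.

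*The step size is inverse polynomial.* We have $K\ge4$ and $(K-1)^{K-1}<(8/\delta)^2$. Hence $(2\sqrt K)^K\le K^K\le(8/\delta)^4$, and so $r_*\ge4(\delta/8)^4$. It follows that $1/\sigma=r_*^{-3}\lambda^{-13}$ is polynomially bounded in $1/\delta$, which gives the claim about $\eta_0$. ∎

## C Proof of Theorem 2

We use only the following weakening of (P2):

**(P2′)** For every $z$ and $c\in C$, there is $z'$ with $\|\phi_C(z')-c\|\le\delta$ and $\|z'-z\|\le\kappa(\|c-\phi_C(z)\|+\delta)$.

Put $\alpha=(K+1)^{-1/2}$ and $\vartheta=\alpha^2/(2048\kappa^3)$. Suppose, for a contradiction, that $\delta\le\vartheta^{K+1}$. Write $w_k=q_k-b_k$ for the *residual* of gate $k$.

A *configuration of order $j$* consists of a polytope $F\ni0$, vectors $v$ and $\ell$, an input $z$, and a set $I$ of $j$ gates, with the following properties.

1. The objects $F,v,\ell$ lie in a subspace of dimension at most $j+1$, and $C:=\operatorname{conv}(F\cup\{v\})\subset\alpha\sqrt{j+1}\,\mathbb B$.
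2. The functional $\langle\ell,\cdot\rangle$ vanishes on $F$, $\langle\ell,v\rangle=1$, and $\|\ell\|\le2/\alpha$.
3. In the run on $C$ at $z$, each gate $k\in I$ has *margin* $h_C(w_k)-\langle w_k,v\rangle\ge\vartheta^j$.

The margin is 2-Lipschitz in the residual. A positive margin forces $b_k\in F$, because $b_k$ maximizes $\langle w_k,\cdot\rangle$ over $C$.

For order $0$, take $F=\{0\}$, $v=\alpha e_1$, $\ell=e_1/\alpha$, $I=\emptyset$, and any $z$. We show that order $K$ is impossible, and that a configuration of order $j<K$ yields one of order $j+1$.

*Step 1: Some gate can be made to use $v$.* Given a configuration of order $j\le K$, put $s=\vartheta^j/(32\kappa^2)$. Then $\delta\le\alpha s/8$. The point

$$c=(1-s)\Pi_C(\phi_C(z))+sv$$

satisfies $\langle\ell,c\rangle\ge s$ and $\|c-\phi_C(z)\|\le2s+\delta$. By (P2′), there is $z'$ with $\|z'-z\|\le4\kappa s$ and $\|\phi_C(z')-c\|\le\delta$.

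From now on, all runs use the input $z'$, and $q_k,b_k,w_k$ refer to the run on $C$. By (P3), the queries have moved by at most $4\kappa^2s=\vartheta^j/8$. So have the residuals, since $I-\Pi_C$ is nonexpansive. The gates in $I$ therefore retain margin at least $3\vartheta^j/4$.

The run on $\operatorname{conv}\{0,b_1,\dots,b_K\}$ is identical to the run on $C$. By (P1), the point $c$ lies within $2\delta$ of this hull. Hence

$$H:=\max_k\langle\ell,b_k\rangle\ge s-4\delta/\alpha\ge s/2 .$$

If $j=K$, all answers lie in $F$ and $H=0$, a contradiction. So order $K$ is impossible, and we now assume $j<K$.

*Step 2: Splitting the vertex.* Since $N\ge2K+1$, there is a unit vector $e$ orthogonal to $F,v,\ell$ and all the $q_k$. Define

$$\widehat C=\operatorname{conv}(F\cup\{v-\alpha e,\ v+\alpha e\}).$$

This set contains $C$, and its orthogonal projection onto $e^\perp$ is $C$. Its run is therefore again $(q_k,b_k)$.

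Put $a=\alpha s/(8H)\le\alpha/4$, and define

$$F'=\operatorname{conv}(F\cup\{v+ae\}),\qquad v'=v+\alpha e,\qquad\ell'=\frac{e-a\ell}{\alpha-a}.$$

These satisfy properties 1 and 2 for order $j+1$. In particular, $\|\ell'\|\le\sqrt{5/4}/(3\alpha/4)\le2/\alpha$. Moreover,

$$C':=\operatorname{conv}(F'\cup\{v'\})=\widehat C\cap\{x:\langle\ell',x\rangle\ge0\}.$$

Both $\widehat C$ and $C'$ belong to $\mathfrak C_N$. Let $q_k',b_k',w_k'$ denote the run on $C'$.

*Step 3: The old margins survive.* The point $b_k+a\langle\ell,b_k\rangle e$ lies in $C'$, and its squared distance from $q_k$ is at most $\|w_k\|^2+a^2H^2$. Since $C'\subset\widehat C$ and $b_k=\Pi_{\widehat C}q_k$, we also have

$$\|q_k-\Pi_{C'}q_k\|^2\ge\|w_k\|^2+\|\Pi_{C'}q_k-b_k\|^2 .$$

Hence $\|\Pi_{C'}q_k-b_k\|\le aH\le s/8$.

The old run is thus a run on $C'$ with errors of size at most $s/8$. Property (P3) gives $\|q_k'-q_k\|\le\kappa s/8$, and hence $\|w_k'-w_k\|\le\kappa s/4$. As $w_k\perp e$, we have $h_{C'}(w_k)=h_C(w_k)$. For $k\in I$ and either sign, it follows that

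$$h_{C'}(w_k')-\langle w_k',v\pm\alpha e\rangle\ge3\vartheta^j/4-\kappa s/2\ge\vartheta^j/2.\tag{13}$$

The plus sign gives the required margin against $v'$. The minus sign shows that $w_k'$ is also normal to $\widehat C$ at $b_k'$. Thus

$$b_k'=\Pi_{\widehat C}q_k'\qquad(k\in I).\tag{14}$$

*Step 4: A new gate acquires a margin.* Let $\Omega=\max_k\|b_k'-\Pi_{\widehat C}q_k'\|$, attained at gate $i$. The new run is a run on $\widehat C$ with errors of size at most $\Omega$. By (P3), $\|b_k'-b_k\|\le2\kappa\Omega$ for all $k$.

At a gate attaining $H$, we have $\langle\ell',b_k\rangle=-aH/(\alpha-a)\le-s/8$, whereas $\langle\ell',b_k'\rangle\ge0$. Therefore

$$\Omega\ge\frac{\alpha s}{32\kappa}>0 .$$

By (14), $i\notin I$.

The optimality conditions for projection onto the polyhedral intersection $C'$ give a multiplier $t\ge0$ such that $t\langle\ell',b_i'\rangle=0$ and $w_i'+t\ell'$ is normal to $\widehat C$ at $b_i'$. Thus $b_i'=\Pi_{\widehat C}(q_i'+t\ell')$, and nonexpansiveness gives $\Omega\le t\|\ell'\|$. The margin of gate $i$ is consequently

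$$\langle w_i',b_i'-v'\rangle\ge t\langle\ell',v'-b_i'\rangle=t\ge\frac{\alpha\Omega}2\ge\frac{\alpha^2s}{64\kappa}=\vartheta^{j+1}.$$

Together with (13), this shows that $(F',v',\ell',z',I\cup\{i\})$ is a configuration of order $j+1$. Induction produces a configuration of order $K$, contradicting Step 1. ∎

**Proof of Remark 3.** Given $C\in\mathfrak C_N$, run the assumed layer on $C'=(1-\delta/2)C+(\delta/2)\mathbb B$. The projection of $q$ onto $C'$ equals its projection onto the ball of radius $\delta/2$ centered at $(1-\delta/2)\Pi_C(q/(1-\delta/2))$.

This uses one projection onto $C$, scales the query by at most $2$, and does not amplify errors in the answer. Hence (P3) holds with $2\kappa$. Property (P1) holds because $C'\subset C+\delta\mathbb B$. For (P2′), use the target $(1-\delta/2)^2c$, which lies in $(1-\delta/2)C'$ and is within $\delta$ of $c$. The preceding proof now applies. ∎
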